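\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\Nat}{\mathbb N}
\newcommand{\Rplus}{{\mathbb R}^{+}}
\newcommand{\OptCost}{\mathsf{OptCost}}
\newcommand{\Runs}{\mathsf{Runs}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{A Simple Undecidability Proof for\\ Nonlinearly Priced Timed Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Priced timed automata attach costs to the behaviors of a real-time system.
A theorem of Bhave, Krishna, and Trivedi states that cost-optimal reachability
is undecidable when prices may depend nonlinearly on clock values and delays.
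We give a simpler proof, in which the current time itself encodes both counters
of a two-counter machine and one module simulates every instruction. The
reduction uses quadratic prices and three clocks, two of them unbounded. Every
run to the target has integer cost, so the optimal cost is zero if the machine
halts and at least one otherwise.
\end{abstract}

\section{Introduction}

The timed automata of Alur and Dill~\cite{AD94} describe real-time systems by
means of clocks that can be tested and reset. Priced timed
automata~\cite{ATP04,BFH01} also charge for waiting and for taking edges, and
the basic question about them is how cheaply a target can be reached. For linear
prices, Bouyer et al.~\cite{BBBR07} showed that this problem is PSPACE-complete.
Jurdzi\'nski and Trivedi~\cite{JT08} obtained the same complexity for a class of
concave prices.

Bhave, Krishna, and Trivedi~\cite{BKT16} considered general prices. Their main
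theorem is that the problem is then undecidable. Their reduction from
two-counter machines uses four clocks and stores a counter value $c$ as
$1-2^{-c}$. A quadratic price penalizes a wrong update of one counter, while
self-loops wrap the clock of the other counter around to preserve its value.
Each update moves the counter to a different clock, so the modules must also
exchange the roles of the clocks.

That argument concerns runs of cost exactly zero, whereas the optimal cost is an
infimum. The distinction matters because errors can be arbitrarily cheap. For
example, with the other counter at zero, a delay of $2^{-c-2}$ in the increment
module of~\cite{BKT16} turns $c$ into $c+2$ at price $4^{-c-1}$. A further
argument is therefore needed to reach a conclusion about the infimum.

A squared penalty acts like an equality guard, so results on richer guards are
closely related. Alur and Dill~\cite{AD94} showed that allowing addition of
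clocks in guards makes emptiness undecidable. For guards that compare a sum of
two clocks with a constant, B\'erard and Dufourd~\cite{BD00} proved
undecidability with four clocks, and Krishna, Latha, and Reji~\cite{KLR26}
recently did so with three. The last two constructions also store unbounded
information in the unit interval, so turning their guards into penalties raises
the same question about the infimum.

In this paper we keep both counters in a clock that is never reset. If a step of
the machine is completed at time $n$, the counters are the exponents of $2$ and
$3$ in $n$. To increment the first counter we wait until time $2n$, to decrement
it we wait until time $5n/2$, and to test it for zero we check that the time is
odd. None of this affects the exponent of $3$, so there is no value to restore
and there are no clocks to exchange. The guards let a step end only at an
integer time. Hence every error costs at least one, and the infimum needs no
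separate treatment. As in~\cite{BKT16}, the prices are quadratic in the clock
values and the delay. Unlike the simulation there, ours lets two clocks grow
without bound, which the model and the theorem permit.

The ingredients are known. The squared penalty is taken from~\cite{BKT16}. The
encoding by prime exponents is Minsky's~\cite{Min67}, and computing by
multiplication with fractions is familiar from Conway's FRACTRAN~\cite{Con87}.
Ben-Amram~\cite{BA13} encodes two counters by an integer $2^c3^dk$ with $k$
coprime to $6$, and reads the zero tests from its residue modulo $6$.
Dudenhefner~\cite{Dud22} uses the spare prime $5$ to simulate decrements while
increasing the code. Forcing integer times by equality guards is also standard;
see, for instance, Bene\v{s} et al.~\cite{BBLS15}. Our contribution is to use
such a nondecreasing code as the elapsed time of a priced timed automaton. The
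only result that we use without proof is the undecidability of halting for
two-counter machines.

Section~\ref{sec:pta} recalls the model and states the theorem,
Section~\ref{sec:undec} proves it, and Section~\ref{sec:conc} concludes.

\section{Priced Timed Automata}
\label{sec:pta}

We work in the model of~\cite{BKT16}, and write $\Nat$ and $\Rplus$ for the
non-negative integers and reals. A \emph{valuation} of a finite set $X$ of
clocks is a map $\nu: X \to \Rplus$. The valuation $\nu+t$ adds $t$ to every
clock, and $\nu[Y:=0]$ sets the clocks in $Y \subseteq X$ to zero. A
\emph{guard} is a finite, possibly empty, conjunction of comparisons $x \sim c$
with $x \in X$, $c \in \Nat$, and ${\sim} \in \{<,\le,=,\ge,>\}$.

\paragraph{Timed Automata.}
A timed automaton $(L,X,E,I)$ has finite sets $L$ of locations, $X$ of clocks,
and $E$ of edges, and a guard $I(\ell)$ as the invariant of each location
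$\ell$. An edge $e=(\ell,g,Y,\ell')$ leads from $\ell$ to $\ell'$, has guard
$g$, and resets the clocks in $Y$. A \emph{configuration} is a pair of a
location and a valuation. A \emph{move}
\[
  (\ell,\nu) \xrightarrow{\;t,\,e\;} \bigl(\ell',(\nu+t)[Y:=0]\bigr)
\]
consists of a delay $t \in \Rplus$, possibly zero, followed by the edge $e$. It
is allowed if $\nu+t$ satisfies $g$, the invariant $I(\ell)$ holds throughout
the delay, and $I(\ell')$ holds on arrival. A \emph{run} is a finite sequence of
consecutive moves; these are the canonical runs of~\cite{BKT16}.

We write $\Runs(\ell,\ell')$ for the set of runs from location $\ell$ to
location $\ell'$. No initial valuation is fixed in~\cite{BKT16}. Our proof
applies both when the initial valuation is arbitrary and when all clocks must
start at zero.

\paragraph{Priced timed automata.}
A priced timed automaton (PTA) additionally has a price function
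$\pi_\ell(\nu,t) \in \Rplus$ for each location $\ell$ and a price
$\psi(e) \in \Nat$ for each edge $e$. The move above costs
$\pi_\ell(\nu,t)+\psi(e)$. Note that $\nu$ is the valuation \emph{before} the
delay. The cost $C(\rho)$ of a run $\rho$ is the sum of the costs of its moves.

\begin{definition}[Cost-optimal reachability problem]
The input is a PTA, two locations $\ell,\ell'$, and a budget $B$. The question
is whether $\OptCost(\ell,\ell') \le B$, where
\[
  \OptCost(\ell,\ell') = \inf_{\rho \in \Runs(\ell,\ell')} C(\rho)
  \qquad\text{and}\qquad \inf\emptyset=+\infty .
\]
\end{definition}

\paragraph{Summary of Results.}
The first sentence of the following theorem is~\cite[Theorem~2.1]{BKT16}. The
rest is the stronger form that our proof gives.

\begin{theorem}
\label{thm:main}
For nonlinearly priced timed automata, cost-optimal reachability is undecidable.
More precisely, from a two-counter machine $M$ one can compute a PTA with
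locations $s$ and $h$ such that
\[
  \OptCost(s,h)=0 \ \text{ if $M$ halts,}
  \qquad
  \OptCost(s,h)\ge 1 \ \text{ otherwise.}
\]
This PTA has three clocks, trivial invariants, and zero edge prices. Each
location price is zero or the square of a linear form, with integer
coefficients, in the clock values and the delay.
\end{theorem}

\section{Undecidability}
\label{sec:undec}

A \emph{two-counter machine} $M$ has two counters with values in $\Nat$, which
we name $c_2$ and $c_3$. It has a finite set $Q$ of states, including an initial
state $q_0$ and a halting state $h$, and a finite set $\Delta$ of transitions
$(q,\mathit{op},q')$. For $p \in \{2,3\}$, the possible operations are:
\begin{itemize}
\item $\inc_p$, which is always enabled and adds one to $c_p$;
\item $\dec_p$, which is enabled when $c_p>0$ and subtracts one from $c_p$;
\item $\zero_p$, which is enabled when $c_p=0$ and changes nothing.
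\end{itemize}
A conditional instruction is thus a pair of transitions with the same source.
The machine \emph{halts} if some sequence of enabled transitions leads from
$q_0$, with both counters zero, to $h$. Whether a given machine halts is
undecidable~\cite[Chapter~14]{Min67}.

We say that a positive integer $n$ \emph{encodes} the counter values $(c_2,c_3)$
if these are the exponents of $2$ and $3$ in its prime factorization. Other
primes are ignored. To each transition $\delta$ we assign integers
$a_\delta,b_\delta$ and a set $R_\delta$ of residues, according to its
operation:
\[
\begin{array}{c|c|c|l}
  \text{operation} & a_\delta & b_\delta & R_\delta \\ \hline
  \inc_p  & p & 1 & \{0,\dots,5\} \\
  \dec_p  & 5 & p & \{0,\dots,5\} \\
  \zero_p & 1 & 1 & \{r \in \{0,\dots,5\} : p \nmid r\}
\end{array}
\]
For positive integers $n,n'$, we write $n \xrightarrow{\delta} n'$ if
$b_\delta n' = a_\delta n$ and $(n' \bmod 6) \in R_\delta$.

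\begin{lemma}
\label{lem:code}
The machine $M$ halts if and only if there are a path $\delta_1,\dots,\delta_m$
from $q_0$ to $h$ in its transition graph and positive integers $n_0,\dots,n_m$
such that
\begin{equation}
\label{eq:chain}
  1=n_0 \xrightarrow{\delta_1} n_1 \xrightarrow{\delta_2} \cdots
  \xrightarrow{\delta_m} n_m .
\end{equation}
\end{lemma}

\begin{proof}
Given $n$, consider the solutions $n'$ of $n \xrightarrow{\delta} n'$. For
$\inc_p$ the only solution is $pn$. For $\dec_p$ the only candidate is $5n/p$,
which is an integer exactly when $p \mid n$. For $\zero_p$ the only candidate is
$n$; since $p \mid 6$, it is a solution exactly when $p \nmid n$. In each case,
a solution exists exactly when the operation is enabled on the values encoded by
$n$, and it encodes the updated values. As $1$ encodes $(0,0)$, the lemma
follows by induction along the path.
\end{proof}

\paragraph{Construction of the PTA.}
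The clocks are $x,y,z$. The locations are the states of $M$, the transitions of
$M$, and a new location $s$. The edges are the following (see
Figure~\ref{fig:module}):
\begin{itemize}
\item an edge from $s$ to $q_0$ with guard $x=1 \wedge z=1$, which resets $y$;
\item at each $q \in Q$, a self-loop with guard $z=6$, which resets $z$;
\item for each $\delta=(q,\mathit{op},q') \in \Delta$, an edge from $q$ to
  $\delta$ with no guard and no reset, and, for each $r \in R_\delta$, an edge
  from $\delta$ to $q'$ with guard $z=r$, which resets $y$.
\end{itemize}
All invariants are trivial. All prices are zero, except that a location
$\delta \in \Delta$ has price
\[
  \pi_\delta\bigl((x,y,z),t\bigr)
  = \bigl(b_\delta\,(x+t) - a_\delta\,(x-y)\bigr)^2 .
\]
Informally, $x$ is the current time, $x-y$ is the time at which the previous step
ended, and $z$ is the current time modulo $6$.

\begin{figure}[t]
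\centering
\begin{tikzpicture}[auto,
  location/.style={rectangle,rounded corners,draw=blue!50,fill=blue!10,
                   thick,minimum size=7mm}]
  \node[location] (q) at (0,0)   {$q$};
  \node[location] (d) at (4.2,0) {$\delta$};
  \node[location] (r) at (8.4,0) {$q'$};
  \draw[->] (q) edge[loop above] node {$z=6?\ \ z:=0$} (q);
  \draw[->] (r) edge[loop above] node {$z=6?\ \ z:=0$} (r);
  \draw[->] (q) -- (d);
  \draw[->] (d) -- node {$z=r?\ \ (r\in R_\delta)$} node[swap] {$y:=0$} (r);
  \node at (0,-1)   {$\pi_q=0$};
  \node at (4.2,-1) {$\pi_\delta=(b_\delta(x+t)-a_\delta(x-y))^2$};
  \node at (8.4,-1) {$\pi_{q'}=0$};
\end{tikzpicture}
\caption{The module for a transition $\delta=(q,\mathit{op},q')$}
\label{fig:module}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho$ be any run from $s$ to $h$. Its successive visits
$\delta_1,\dots,\delta_m$ to locations in $\Delta$ form a path from $q_0$ to $h$
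in the transition graph of $M$. Put $n_0=1$, and let $n_i$ be the value of $x$
at the end of the $i$-th visit.

The first move of $\rho$ leaves $(x,y,z)=(1,0,1)$. The clock $x$ is never reset,
and $z$ is reset only when it equals $6$. From then on, therefore, $x \ge 1$ and
$x-z$ is a multiple of $6$. The guard on leaving $\delta_i$ now shows that $n_i$
is a positive integer with $(n_i \bmod 6) \in R_{\delta_i}$.

Moreover, $x-y$ is the value that $x$ had at the latest reset of $y$. So on
entering $\delta_i$ we have $x-y=n_{i-1}$, and the delay $t$ spent there
satisfies $x+t=n_i$. Hence
\begin{equation}
\label{eq:cost}
  C(\rho)=\sum_{i=1}^{m}\bigl(b_{\delta_i}n_i-a_{\delta_i}n_{i-1}\bigr)^2 .
\end{equation}
Every term is a non-negative integer. If $C(\rho)<1$, all terms vanish, so
\eqref{eq:chain} holds and $M$ halts by Lemma~\ref{lem:code}. Thus
$\OptCost(s,h) \ge 1$ if $M$ does not halt.

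Conversely, suppose that $M$ halts, and take a chain~\eqref{eq:chain}. It is
nondecreasing, because $a_\delta \ge b_\delta$ for every $\delta$. Start in $s$
with all clocks zero, wait one time unit, and enter $q_0$. Suppose inductively
that the run is at the source of $\delta_i$ with valuation
$(n_{i-1},\,0,\,n_{i-1} \bmod 6)$. Stay there until $x=n_i$, taking the
self-loop whenever $z$ reaches $6$, including at the last instant. Now
$z=(n_i \bmod 6) \in R_{\delta_i}$, so the run can enter $\delta_i$ and leave it
with delay zero. It arrives at the target of $\delta_i$ with valuation
$(n_i,\,0,\,n_i \bmod 6)$. After $m$ such steps it is at $h$, and its cost is
zero by~\eqref{eq:cost}. Thus $\OptCost(s,h)=0$.

The PTA is computable from $M$ and has the stated form, and
$\OptCost(s,h) \le 0$ holds exactly when $M$ halts.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conc}

Using time itself as the code of a two-counter machine gives undecidability of
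cost-optimal reachability with one module, three clocks, and quadratic prices.
The budget zero plays no special role. Given any fixed $B \ge 0$, multiply each
linear form by an integer $k$ with $k^2>B$. The optimal cost is then zero if the
machine halts and greater than $B$ otherwise.

The argument needs unbounded clocks and prices that read the clock values. It
says nothing about automata with bounded clocks, or about the subclasses studied
in~\cite{BKT16} whose prices depend only on the location and the delay. It would
be interesting to know whether the same gap can be obtained with polynomial
prices and only two clocks.

\end{document}
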